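# Sharp Limits on Varying the Dual Step Size in the Proximal Parallel Alternating Direction Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the proximal parallel descent method of Sun and Liu for solvable, finite-dimensional monotone structured variational inequalities, letting its dual step size $\tau_k$ vary in an interval $[\tau_-,\tau_+]$ with $0<\tau_-<\tau_+$. Let $\{\eta_k\}$ be nonnegative and nonincreasing. We prove that the rule $|\tau_{k+1}-\tau_k|\le\eta_k$ guarantees convergence on all such problems if and only if $\sup_k\sum_{k\le j<k^2}\eta_j<\infty$. Thus the usual summability condition is unnecessary, and $\{\tau_k\}$ need not converge. If the primal-dual solution set is bounded and $\tau_{k+1}-\tau_k\to0$, the distance to that set tends to zero whenever the variation of $\ln\tau$ up to iteration $k$ is at most $4\ln k+O(1)$. With any constant larger than $4$, the iterates can be unbounded although the solution is unique. The counterexamples use Lipschitz operators and identity penalty and proximal matrices.

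**Keywords**—structured variational inequalities, variable metric, global convergence, counterexample

## I. Introduction

Let $\mathcal X\subset\mathcal R^{n_1}$ and $\mathcal Y\subset\mathcal R^{n_2}$ be nonempty closed convex sets, and let $f$ and $g$ be continuous monotone operators on them. We consider the variational inequality for $(f,g)$ on $\{(x,y)\in\mathcal X\times\mathcal Y: Ax+By=b\}$, where $b\in\mathcal R^{n_3}$. Its primal-dual form asks for $w^*\in\mathcal W=\mathcal X\times\mathcal Y\times\mathcal R^{n_3}$ with

$$(w-w^*)^\top Q(w^*)\ge0\quad\forall w\in\mathcal W,\qquad w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}f(x)-A^\top\lambda\\g(y)-B^\top\lambda\\Ax+By-b\end{pmatrix}.\tag{1}$$

He [2] solves (1) by treating the two blocks in parallel and then taking a descent step. Jiang and Yuan [3] refined the descent direction. Sun and Liu [1] added proximal terms and a dual step size $\tau$, and proved convergence for each fixed $\tau\in(\sqrt2/2,\sqrt2)$.

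It is natural to tune $\tau$ during the computation. In this method, however, $\tau$ determines the norm in which the iterates contract, so changing it gives a variable metric method. For merely monotone problems, the standard safeguard is that the changes of the metric be summable. It appears, in one-sided or two-sided form, for alternating direction methods [4,5], proximal point methods [6], quasi-Fejér sequences [7] and Douglas–Rachford methods [8,9]. In our setting it says that

$$V_k=\sum_{j<k}\left|\ln(\tau_{j+1}/\tau_j)\right|\tag{2}$$

is bounded, which forces $\{\tau_k\}$ to converge.

We determine how far this safeguard can be relaxed when $\tau_k$ stays in a compact interval of positive numbers. There are two thresholds.

1. The iterates converge on every solvable problem (1) if $V_{k^2}-V_k$ is bounded (Theorem 1). Among rules $|\tau_{k+1}-\tau_k|\le\eta_k$ with $\eta_k$ nonincreasing, the corresponding condition on $\eta_k$ is also necessary (Theorem 3). The sufficient condition carries over to the penalty parameter of the classical alternating direction method when $A$ and $B$ have full column rank (Corollary 2).

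2. If the solution set of (1) is nonempty and bounded and $\tau_{k+1}-\tau_k\to0$, the iterates approach that set whenever $V_k\le4\ln k+O(1)$ (Theorem 2). The constant $4$ is best possible on every interval of step sizes of positive length (Theorem 4).

To our knowledge, neither threshold was known. The proof of Theorem 1 borrows two ideas from the theory of self-contracted curves: averaging over directions [10] and induction on the dimension [11]. The counterexamples use the classical mechanism of parametric resonance.

Section II states the method and its contractive properties. Section III proves the convergence theorems, and Section IV constructs the counterexamples. Section V concludes.

## II. The Algorithm and its Contractive Properties

Fix symmetric positive definite matrices $H,R,S$, and write

$$N=\begin{pmatrix}A^\top HA+R&\\&B^\top HB+S\end{pmatrix},\qquad G_k=\begin{pmatrix}N&\\&(\tau_kH)^{-1}\end{pmatrix},\qquad\|z\|_k^2=z^\top G_kz.$$

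**Proximal Parallel Descent Method with Variable Dual Step**

**Step 0.** Choose $\gamma\in(0,2)$ and $w^0\in\mathcal W$. Set $k=0$.

**Step 1.** Choose $\tau_k$. Compute $\tilde x^k\in\mathcal X$ and $\tilde y^k\in\mathcal Y$ such that, for all $x\in\mathcal X$ and $y\in\mathcal Y$,

$$\begin{aligned}(x-\tilde x^k)^\top\{f(\tilde x^k)-A^\top[\lambda^k-H(A\tilde x^k+By^k-b)]+R(\tilde x^k-x^k)\}&\ge0,\\(y-\tilde y^k)^\top\{g(\tilde y^k)-B^\top[\lambda^k-H(Ax^k+B\tilde y^k-b)]+S(\tilde y^k-y^k)\}&\ge0.\end{aligned}\tag{3}$$

Put $\tilde\lambda^k=\lambda^k-\tau_kH(A\tilde x^k+B\tilde y^k-b)$ and $d^k=(d_x,d_y,d_\lambda)=w^k-\tilde w^k$.

**Step 2.** Put $w^{k+1}=w^k-h_kd^k$, where $h_k=\gamma\varphi_k/\|d^k\|_k^2$ and

$$2\varphi_k=\|(d_x,d_y)\|_N^2+\|A\tilde x^k+By^k-b\|_H^2+\|Ax^k+B\tilde y^k-b\|_H^2.$$

If $d^k=0$, take $h_k=1$. Increase $k$ by one and return to Step 1.

**Assumptions.**

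- The solution set $\mathcal W^*$ of (1) is nonempty.
- $\tau_k\in[\tau_-,\tau_+]$ for all $k$, where $0<\tau_-<\tau_+<\infty$.

**Remark 1.** Formula (11) of [1] prints a factor $G^{-1}$ in the descent step. That factor is absent from formula (26) of [1], on which the proofs there rest, and we follow (26). We omit the stopping test in order to study the infinite sequence. The subproblems (3) are strongly monotone, so they have unique solutions.

Let $\mathcal T$ be the sum of $Q$ and the normal cone operator of $\mathcal W$. It is maximal monotone [12, Theorem 3], so its graph is closed, and $\mathcal W^*=\mathcal T^{-1}(0)$. The letters $c,C$ denote positive constants that may change from line to line.

The first lemma puts the method in the hybrid projection-proximal form of Solodov and Svaiter [13].

**Lemma 1.** Put $\hat w^k=(\tilde x^k,\tilde y^k,\lambda^k-H(Ax^k+By^k-b))$ and $q^k=G_kd^k$. Then

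$$q^k\in\mathcal T(\hat w^k),\qquad\|w^k-\hat w^k\|\le C\|d^k\|,\qquad c\le h_k\le C,\tag{4}$$

and every vector $z$ satisfies

$$\|w^{k+1}-z\|_k^2\le\|w^k-z\|_k^2-c\|d^k\|^2-2h_k(\hat w^k-z)^\top q^k.\tag{5}$$

The constants depend only on $A,B,H,R,S,\gamma$ and $\tau_\pm$.

**Proof** Let $\rho=A\tilde x^k+B\tilde y^k-b=(\tau_kH)^{-1}d_\lambda$. The square brackets in (3) equal $\hat\lambda^k+HAd_x$ and $\hat\lambda^k+HBd_y$, which gives the inclusion. Moreover,

$$w^k-\hat w^k=\big(d_x,\ d_y,\ H(\rho+Ad_x+Bd_y)\big),$$

$$2\varphi_k=\|(d_x,d_y)\|_N^2+\|\rho+Bd_y\|_H^2+\|\rho+Ad_x\|_H^2.$$

The last expression is a positive definite form in $(d_x,d_y,\rho)$, so (4) follows. Expanding gives

$$(w^k-\hat w^k)^\top q^k=\varphi_k+\tfrac12\|d_x\|_R^2+\tfrac12\|d_y\|_S^2\ge\varphi_k.$$

Since $h_k^2\|d^k\|_k^2=\gamma h_k\varphi_k$, we obtain (5) with $(2-\gamma)h_k\varphi_k$ in place of $c\|d^k\|^2$. ∎

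To account for the changes of norm, define

$$\pi_k=\prod_{j<k}\max\{1,\tau_j/\tau_{j+1}\}^{1/2}=(\tau_0/\tau_k)^{1/4}e^{V_k/4}.\tag{6}$$

For every $z$, the ratio $\|z\|_k/\pi_k$ is nonincreasing in $k$.

**Corollary 1.** For $w^*\in\mathcal W^*$,

$$\|w^k-w^*\|_k^2+c\sum_{j<k}\|d^j\|^2\le\pi_k^2\|w^0-w^*\|_0^2.$$

**Proof** Monotonicity gives $(\hat w^j-w^*)^\top q^j\ge0$. Divide the $j$th inequality (5) by $\pi_j^2$ and sum over $j<k$. ∎

## III. Global convergence

We need a fact about sequences of points in which each point is cut off from its successors by a hyperplane. The tolerance $\delta$ serves only the induction.

**Lemma 2.** For every integer $n\ge0$ and every $\varepsilon>0$ there are $\delta>0$ and $C\ge1$ with the following property. Suppose that points $p_j\in\mathcal R^n$, numbers $s_j$ and affine functions $\psi_j$, $1\le j\le J$, satisfy

$$\|p_{j+1}-p_j\|\le s_{j+1}-s_j,\quad\|\nabla\psi_j\|\le1,\quad\psi_j(p_j)\ge0,\quad\psi_j(p_l)\le\delta(s_l-s_j)\ \text{ for }l>j.$$

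Put $\bar s=s_J-s_1$ and $\Gamma=\max_{i,j}\psi_j(p_i)$. Then

$$\sum_j\psi_j(p_j)\le\varepsilon\bar s+C\Gamma.$$

**Proof** For $n=0$ the functions are constant, and $\delta=\varepsilon$, $C=1$ suffice. Let $n\ge1$, and let $\delta',C'$ be the constants for $n-1$ and $\varepsilon/4$. Put

$$\sigma=\min\{\delta'/2,\ \varepsilon/(4C')\},\qquad\theta=\min\{1,\ \varepsilon/(8C')\},$$

and take $\delta\le\delta'/2$.

Call an interval $I$ of indices *wide* if, for every unit vector $e$, some $j\in I$ has $|e^\top\nabla\psi_j|>\sigma$. Split $\{1,\dots,J\}$ from left to right into shortest wide intervals, followed by at most one interval that is not wide. For each piece $I$, put $\bar s_I=s_{\max I}-s_{\min I}$ and $\Gamma_I=\max_{i,j\in I}\psi_j(p_i)$.

Deleting the last index of a piece leaves an interval that is not wide. Let $e$ witness this. Project the points and gradients of that interval onto $e^\perp$, keeping the values $\psi_j(p_j)$. Each value $\psi_j(p_i)$ changes by at most $\sigma|s_i-s_j|$, so the induction hypothesis applies. Restoring the last index, we get

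$$\sum_{j\in I}\psi_j(p_j)\le\frac\varepsilon4\bar s_I+C'(\Gamma_I+\sigma\bar s_I)+\Gamma_I\le\frac\varepsilon2\bar s_I+2C'\Gamma_I.\tag{7}$$

It remains to bound $\sum_I\Gamma_I$. Consider a wide piece with $\Gamma_I>\theta\bar s_I$, and choose $i,j\in I$ with $\Gamma_I=\psi_j(p_i)$. By wideness, we can select $j_1,\dots,j_n\in I$ so that each of their gradients has distance greater than $\sigma$ from the span of the preceding ones. The gradients of the functions

$$\psi=\psi_j+\frac\theta n\sum_{a=1}^nt_a\psi_{j_a},\qquad t\in[0,1]^n,$$

fill a parallelepiped $P_I\subset[-2,2]^n$ of volume at least $v=(\theta\sigma/n)^n$. Each such function satisfies

$$\psi(p_i)\ge\Gamma_I-\theta\bar s_I,\qquad\psi(p_l)\le2\Gamma\ \text{ for all }l,\qquad\psi(p_l)\le2\delta(s_l-s_{\min I})\ \text{ for }l>\max I.$$

Fix a vector $\nu$, and let $I_1<\dots<I_r$ be those of these pieces for which $\nu\in P_I$. For $I_a$, let $\psi^{(a)}$ be the function with gradient $\nu$, and let $p^{(a)}$ be the chosen point $p_i$. The gradients agree, so we may permute the points:

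$$\sum_{a=1}^r(\Gamma_{I_a}-\theta\bar s_{I_a})\le\sum_{a=1}^r\psi^{(a)}(p^{(a)})=\psi^{(r)}(p^{(1)})+\sum_{a<r}\psi^{(a)}(p^{(a+1)})\le2\Gamma+4\delta\bar s.$$

Integrating over $\nu\in[-2,2]^n$ and adding the remaining pieces gives

$$\sum_I\Gamma_I\le\theta\bar s+\Gamma+4^nv^{-1}(2\Gamma+4\delta\bar s).$$

Together with (7), this proves the assertion for small enough $\delta$. ∎

**Theorem 1.** If $\sup_k(V_{k^2}-V_k)<\infty$, then $\{w^k\}$ converges to a point of $\mathcal W^*$.

**Proof** Fix $w^*\in\mathcal W^*$. For $j\ge1$, put $t_j=2^{3^j}$, and let $k_j$ minimize $\|d^k\|$ over $t_j\le k<2t_j$. Since $k_{j+1}\le k_j^4$, the differences $V_{k_{j+1}}-V_{k_j}$ are bounded. Also $V_{2t_j}\le Cj$. Lemma 1 and Corollary 1 therefore give

$$\|w^k\|+\|\hat w^k\|+\|q^k\|\le C^j\quad(k<2t_j),\qquad\|d^{k_j}\|\le C^jt_j^{-1/2}.\tag{8}$$

Put $p_j=w^{k_j}$ and $\ell_j=\max\{\|w^k-p_j\|:k_j\le k\le k_{j+1}\}$. We shall show that $\sum_j\ell_j<\infty$.

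Let the maximum defining $\ell_j$ be attained at $k'$. Define the affine function

$$\chi_j(z)=\sum_{k=k_j}^{k'-1}\omega_kh_k(z-\hat w^k)^\top q^k,\qquad\omega_k=(\pi_{k_j}/\pi_k)^2\in[c,1].$$

Its gradient is $\sum_k\omega_kG_k(w^k-w^{k+1})$. The variation of $\omega_kG_k$ on $[k_j,k_{j+1}]$ is bounded uniformly in $j$, so summation by parts gives $\|\nabla\chi_j\|\le C_1\ell_j$.

The matrices $\omega_kG_k$ are nonincreasing. Multiplying (5), with $z=p_j$, by $\omega_k$ and summing yields

$$2\chi_j(p_j)\ge\omega_{k'}\|w^{k'}-p_j\|_{k'}^2\ge c\ell_j^2.$$

Monotonicity gives $\chi_j(w^*)\le0$. For $l\ge j+2$ and $k<k_{j+1}$, monotonicity and (8) also give

$$(p_l-\hat w^k)^\top q^k\le(p_l-\hat w^{k_l})^\top q^k+(\hat w^{k_l}-\hat w^k)^\top q^{k_l}\le C^lt_l^{-1/2}.$$

The sum defining $\chi_j$ has at most $2t_l^{1/3}$ terms. Hence $\chi_j(p_l)\le8^{-j}$ for all $l\ge j+2$, once $j$ is large.

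Call $j$ *long* if it is sufficiently large and $\ell_j\ge2^{-j}$. The other $\ell_j$ have a finite sum. For long $j$, put $\psi_j=(\chi_j-8^{-j})/(C_1\ell_j)$. There is a constant $\kappa>0$ such that

$$\|\nabla\psi_j\|\le1,\qquad\psi_j(p_j)\ge\kappa\ell_j,\qquad\psi_j(w^*)\le0,\qquad\psi_j(p_l)\le0\quad(l\ge j+2).\tag{9}$$

Let $\mathcal K=\{z:\psi_j(z)\le0\text{ for all long }j\}$, which contains $w^*$, and let $s_j=\sum_{i<j}\ell_i$. Apply Lemma 2 with $\varepsilon=\kappa/4$ to the even long indices up to $J$, and then to the odd ones. Since $\psi_j(p_i)\le\operatorname{dist}(p_i,\mathcal K)$, adding the two results gives

$$s_{J+1}\le C+C\max_{j\le J}\operatorname{dist}(p_j,\mathcal K).\tag{10}$$

Suppose that $\|p_l\|\to\infty$ and $p_l/\|p_l\|\to e$ along a subsequence. By (9), $e^\top\nabla\psi_j\le0$ for all long $j$. Thus $\mathcal K$ contains the ray from $w^*$ in direction $e$, and $\operatorname{dist}(p_l,\mathcal K)=o(\|p_l\|)$ along the subsequence. By compactness of the unit sphere, for each $\varepsilon'>0$ there is therefore a constant $C_{\varepsilon'}$ with

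$$\operatorname{dist}(p_j,\mathcal K)\le\varepsilon'\|p_j\|+C_{\varepsilon'}\quad\text{for all }j.$$

Insert this into (10), use $\|p_j\|\le\|p_1\|+s_{J+1}$, and take $\varepsilon'$ small. It follows that $\{s_J\}$ is bounded.

Hence $\{w^k\}$ is a Cauchy sequence. By (4) and (8), $\hat w^{k_j}$ tends to its limit while $q^{k_j}\to0$. The graph of $\mathcal T$ is closed, so the limit belongs to $\mathcal W^*$. ∎

**Remark 2.** Theorem 1 permits $|\tau_{k+1}-\tau_k|=O(1/(k\ln k))$. It also permits arbitrary resets in $[\tau_-,\tau_+]$ at the iterations $2^{2^j}$. In both cases $\tau_k$ may cross the interval infinitely often.

**Corollary 2.** Let $A$ and $B$ have full column rank. Consider the classical alternating direction method, with unit dual step and penalties $\beta_k$ in a compact subset of $(0,\infty)$. If $\sup_k\sum_{k\le j<k^2}|\beta_{j+1}-\beta_j|<\infty$, its iterates converge to a point of $\mathcal W^*$.

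**Proof** Use $v^k=(y^k,\lambda^k)$ in place of $w^k$, with $h_k=1$, $d^k=v^k-v^{k+1}$, and

$$G_k=\operatorname{diag}(\beta_kB^\top B,\ \beta_k^{-1}I),\qquad\hat v^k=\big(y^{k+1},\ \lambda^k-\beta_k(Ax^{k+1}+By^k-b)\big).$$

Write $q\in\mathcal T'(v)$ if $(0,q)\in\mathcal T(x,v)$ for some $x$. This operator is monotone, and its graph is closed because $A$ is injective.

The two subproblems give $G_kd^k\in\mathcal T'(\hat v^k)$. For $k\ge1$, monotonicity in consecutive $y$-subproblems gives $d_\lambda^\top Bd_y\ge0$, so

$$(v^k-\hat v^k)^\top G_kd^k=\|d^k\|_k^2+d_\lambda^\top Bd_y\ge\|d^k\|_k^2.$$

Thus (4) and (5) hold. The proof of Theorem 1 applies with $\beta_k$ in (2) and $\pi_k=e^{V_k/2}$. Finally, $Ax^{k+1}=b-By^{k+1}+d_\lambda/\beta_k$ converges, and hence so does $x^k$. ∎

We return to the method of Section II. A bounded solution set allows much more variation.

**Theorem 2.** Suppose that $\mathcal W^*$ is bounded, $\tau_{k+1}-\tau_k\to0$, and $\sum_ke^{-V_k/4}=\infty$. Then $\operatorname{dist}(w^k,\mathcal W^*)\to0$. The last hypothesis holds whenever $V_k\le4\ln k+O(1)$.

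**Proof** In finite dimension, if a maximal monotone operator has a nonempty bounded zero set, then its inverse has nonempty, uniformly bounded values near $0$ [14, Theorem 12.37 and Corollary 12.38].

Fix $w^*\in\mathcal W^*$ and a small $\sigma>0$. Take $\zeta$ of norm $\sigma$ in the direction of $\hat w^k-w^*$, and take $z\in\mathcal T^{-1}(\zeta)$. Monotonicity and (4) give

$$(\hat w^k-w^*)^\top q^k\ge(\hat w^k-z)^\top\zeta+(z-w^*)^\top q^k\ge\sigma\|w^k-w^*\|-C-C\|d^k\|.$$

Put $r_k=\|w^k-w^*\|_k$ and $\mu_k=\pi_{k+1}/\pi_k$, so that $\mu_k\to1$. By (5),

$$\|w^{k+1}-w^*\|_k^2\le r_k^2-cr_k+C.$$

Hence there are $\bar r,c_0>0$ such that $r_{k+1}\le\mu_k(r_k-c_0)$ whenever $r_k\ge\bar r$. In all cases, $r_{k+1}\le\mu_kr_k$.

If $r_k\ge\bar r$ held for all large $k$, then $r_k/\pi_k$ would decrease by at least $c_0/\pi_k$ at each step. This is impossible, because $\sum_k1/\pi_k=\infty$ by (6). So $r_k<\bar r$ infinitely often. For large $k$, the inequality $r_k\le2\bar r$ implies $r_{k+1}\le2\bar r$. Therefore $\{w^k\}$ is bounded.

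Let $D_k$ be the distance from $w^k$ to $\mathcal W^*$ in the norm $\|\cdot\|_k$. By (5),

$$D_{k+1}^2\le D_k^2-c\|d^k\|^2+o(1).$$

Fix $\varepsilon>0$. By boundedness, (4) and closedness of the graph, $\|d^k\|$ is bounded away from zero on the indices with $D_k\ge\varepsilon$. Thus, for large $k$, $D_k^2$ falls by a fixed amount when $D_k\ge\varepsilon$, while $D_{k+1}\le2\varepsilon$ when $D_k<\varepsilon$. Consequently $\limsup D_k\le2\varepsilon$. ∎

## IV. Counterexamples

Throughout this section, $\gamma\in(0,2)$ and $0<\tau_-<\tau_+$ are arbitrary. In particular, the interval may lie inside the range $(\sqrt2/2,\sqrt2)$ of [1].

### A. The test problems

Let $n$ be even. Take $\mathcal X=\mathcal Y=\mathcal R^{2n}$, $b=0$ and, as in the experiment of [1], $A=B=H=R=S=I$.

Write $\xi=(u,v)\in\mathcal R^n\times\mathcal R^n$, with indices modulo $n$. We call $\xi_i=(u_i,v_i)$ the component in *plane $i$*. For $\theta>0$ and a skew-symmetric orthogonal $n\times n$ matrix $J$, put

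$$E\xi=\tfrac12\big((v_i+\theta u_{i+1})_i,\ \theta u\big),\qquad K=\operatorname{diag}(0,2J/\theta),\qquad U\xi=(E\xi,-E\xi,KE\xi).$$

Each Lipschitz monotone map $F$ on $\mathcal R^{2n}$ defines a problem (1) by

$$f(x)=Kx+E^{-\top}F(E^{-1}x),\qquad g(y)=-Ky.\tag{11}$$

Its solutions are the points $U\xi$ with $F(\xi)=0$. Direct substitution shows that $U^\top G_kU=M(\tau_k)$, where

$$\xi^\top M(\tau)\xi=\sum_i(v_i+\theta u_{i+1})^2+m\sum_iu_i^2,\qquad m=m(\tau)=\theta^2+1/\tau.\tag{12}$$

With $\hat\xi^k=E^{-1}\tilde x^k$, the equation $q^k=Q(\hat w^k)$ and (4) give

$$U^\top q^k=F(\hat\xi^k),\qquad(\hat w^k)^\top q^k=(\hat\xi^k)^\top F(\hat\xi^k),\qquad\|w^k-U\hat\xi^k\|\le C\|d^k\|.\tag{13}$$

The next lemma compares the iterates with a slow continuous path. Comparisons of this kind are classical for monotone evolution equations [15].

**Lemma 3.** Let $T\ge1$. For $k\ge k_0$, put $s_k=T^{-1}\sum_{j=k_0}^{k-1}h_j$ and choose $\tau_k=\tau(s_k)$, where $\tau(\cdot)$ is a given function. Define the *defect* of a differentiable path $\xi(\cdot)$ by

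$$e(s)=M(\tau(s))\dot\xi(s)+TF(\xi(s)).$$

Suppose that $s_k\le T$, and that $\Xi$ bounds $\|\dot\xi\|$, $\|e\|$ and the Lipschitz constant of $\dot\xi$ on $[0,s_k]$. Then $\Delta_k=\|w^k-U\xi(s_k)\|_k$ satisfies

$$\Delta_k\le\frac{\pi_k}{\pi_{k_0}}\Big(\Delta_{k_0}+C\Xi\sqrt{s_k/T}\Big)+\frac CT\sum_{j=k_0}^{k-1}\frac{\pi_k}{\pi_j}\|e(s_j)\|,\tag{14}$$

where $C$ depends only on $n,\theta,\gamma$ and $\tau_\pm$.

**Proof** At step $j$, put

$$z^j=U\xi(s_j),\quad z'=U\dot\xi(s_j)/T,\quad x'=E\dot\xi(s_j)/T,\quad D=w^j-z^j,\quad\beta=\Xi/T.$$

The point $z=z^j+(0,\ -Kx'/\tau_j,\ K^2x'/\tau_j-2x')$ satisfies

$$Q(z)+G_jz'=(E^{-\top}e(s_j)/T,\ 0,\ 0),\qquad\|z-z^j\|+\|Q(z)\|\le C\beta.$$

Monotonicity between $\hat w^j$ and $z$ gives

$$(\hat w^j-z^j)^\top q^j\ge D^\top Q(z)-C\beta(\beta+\|d^j\|).$$

Using (5) at $z^j$ and expanding the square, we obtain

$$\begin{aligned}\|w^{j+1}-z^j-h_jz'\|_j^2&\le\Delta_j^2-c\|d^j\|^2-2h_jD^\top(Q(z)+G_jz')+C\beta(\beta+\|d^j\|)\\&\le\big(\Delta_j+C\|e(s_j)\|/T\big)^2+C\beta^2.\end{aligned}$$

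Also $\|z^{j+1}-z^j-h_jz'\|\le C\beta/T$. Divide the resulting bound on $\|w^{j+1}-z^{j+1}\|_j$ by $\pi_j$ and iterate, using

$$\sqrt{(a_1+a_2)^2+a_3^2}\le a_1+\sqrt{a_2^2+a_3^2}\qquad(a_1\ge0).$$

There are at most $CTs_k$ steps, and (14) follows. ∎

The rule $\tau_k=\tau(s_k)$ is deterministic. The resulting step sizes can therefore be regarded as a sequence prescribed in advance.

We shall build $F$ from two planar maps. For $0<\mu\le1$, let $L(u,v)=(\mu u+v,\ -u+\mu v)$. Let $\mathcal N_\varsigma$ be the normal cone operator of the disc of radius $\varsigma$ about $0$, and define

$$\Phi=(L^{-1}+\mu\,\partial\|\cdot\|)^{-1},\qquad\Psi=(L^{-1}+\mathcal N_\varsigma)^{-1}.$$

Since $L^{-1}$ is $(\mu/2)$-strongly monotone, both maps are everywhere defined and $(\mu/2)$-cocoercive. In particular, they are $(2/\mu)$-Lipschitz.

The map $\Phi$ vanishes exactly where $\|z\|\le\mu$, and $\|\Phi(z)-Lz\|\le2\mu$ everywhere.

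For $\Psi$ we have $z=(L^{-1}+tI)\Psi(z)$, where $t\ge0$, and $t=0$ unless $\|\Psi(z)\|=\varsigma$. It follows that $\Psi(z)=Lz$ when $\|Lz\|\le\varsigma$, and that

$$\|\Psi(z)\|\le\min\{\varsigma,2\|z\|\},\qquad\|z\|\le\sqrt{z^\top\Psi(z)/\mu}+z^\top\Psi(z)/\varsigma.\tag{15}$$

### B. Sharpness of Theorem 1

**Theorem 3.** Let $\eta_k\ge0$ be nonincreasing, with $\sup_k\sum_{k\le j<k^2}\eta_j=\infty$, and let $\tau^*\in(\tau_-,\tau_+)$. There are a problem (11) with $x,y,\lambda\in\mathcal R^4$, whose solution set is a bounded segment, and step sizes in $[\tau_-,\tau_+]$ with

$$|\tau_{k+1}-\tau_k|\le\eta_k,\qquad\tau_k\to\tau^*,$$

for which the iterates starting at $w^0=0$ do not converge.

**Proof** Take $n=2$ and $\theta=1$. When the force $(v_0,-u_0)$ acts in plane $0$, the equation $M(\tau)\dot\xi+\text{force}=0$ reads

$$\dot u_0=-\frac{v_0}m,\qquad\dot v_0=\frac{1+m}mu_0,\qquad\dot u_1=-\frac{\dot v_0}{1+m},\qquad\dot v_1=-\dot u_0.\tag{16}$$

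Let $m^*=m(\tau^*)$ and $\nu=\sqrt{1+m^*}/m^*$. For $\tau=\tau^*$, the planar orbits are the ellipses

$$u_0=r\sin\nu s,\qquad v_0=-rm^*\nu\cos\nu s,\tag{17}$$

and the coordinate $\varpi=u_1+v_0/(1+m^*)$ is constant.

*One turn.* For one period, take $\tau(s)=\tau^*+a\sin\nu s$. Consider the first-order Taylor polynomial in $a$ of the solution of (16) that starts at the point $s=0$ of (17). It satisfies (16) up to $O(a^2)$.

The planar variational equation is forced only at the frequencies $0$ and $2\nu$. Its solution is therefore periodic, and this path closes in plane $0$. Over the period, $\varpi$ changes by

$$-a\,\frac{d}{d\tau}\Big(\frac1{1+m}\Big)\Big|_{\tau^*}\int_0^{2\pi/\nu}rm^*\nu^2\sin^2\nu s\,ds=\beta ra,\qquad\beta\ne0.$$

Turns with different amplitudes $a$ join to form a path with Lipschitz derivative.

*The induction.* For a closed disc $D$, put

$$Z(D)=\{\xi:\ \xi_0\in D,\ |\varpi|\le2,\ v_1=-u_0\}.$$

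Start with the unit disc $D_0$, the map $F_0=\nabla\tfrac12\operatorname{dist}^2(\cdot,Z(D_0))$, the index $\bar k_0=0$, and $\tau_0=\tau^*$.

Suppose we have a cocoercive map $F_j$ with zero set $Z(D_j)$, and admissible step sizes up to an index $\bar k_j$, the last being $\tau^*$. Continue with $\tau^*$. By Theorem 1, the iterates for $F_j$ converge to some $U\xi^\infty$ with $\xi^\infty\in Z(D_j)$.

Some small translate of an ellipse (17) lies in $D_j$ and passes through $\xi_0^\infty$. If that point is on the boundary, take the ellipse internally tangent. Let $o$ be its center and $r$ its size. We shall use amplitudes with $\sum|a_i|\le6/(|\beta|r)$. The resulting growth of $\pi_k$ is bounded by a factor $\Pi$ that can be fixed now.

Shrink the ellipse slightly about $o$, to a size $r'\in(r/2,r)$, so that it lies in the interior of $D_j$. We can choose $r'$, an index $k_0\ge\bar k_j$, and a point $\xi(0)\in Z(D_j)$ over the new ellipse, with $|\varpi|<2$, such that

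$$\|w^{k_0}-U\xi(0)\|_{k_0}<1/(8\Pi).$$

Let $\bar a=\big((-1)^{j+1}-\varpi(\xi(0))\big)/(\beta r')$.

For large $k$, the interval $[k,k^2)$ is covered by a bounded number of intervals $[l^5,l^6)$. Hence there is a sequence of integers $l\to\infty$ along which $\sum_{l^5\le k<l^6}\eta_k\to\infty$. For such $l$, put

$$\Sigma=\sum_{i=1}^{l^2}\eta_{l^4\max\{i,l\}},\qquad a_i=\bar a\,\eta_{l^4\max\{i,l\}}/\Sigma\quad(1\le i\le l^2).$$

Since $\eta_k$ is nonincreasing, $l^4\Sigma\to\infty$ and $|a_i|\le|\bar a|/l$.

Take $\mu=l^{-3}$ and $T=c_0l^4$, with $c_0$ so small that one period takes at most $l^4/3$ iterations. Obtain $F_{j+1}$ from $F_j$ by adding $T^{-1}\Phi(\xi_0-o)$ in plane $0$.

For large $l$, the disc $D_{j+1}$ of radius $\mu$ about $o$ lies in $D_j$. A sum of cocoercive maps with a common zero vanishes only where every summand vanishes. So the zero set of $F_{j+1}$ is $Z(D_{j+1})$.

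The added map has Lipschitz constant $O(1/l)$ and vanishes at $o$. The predictor depends continuously on $f$ and $w^k$, and $h_kd^k$ depends continuously on $d^k$. Thus the iterates up to $k_0$ change by $o(1)$ as $l\to\infty$.

From $k_0$ on, use the rule of Lemma 3 with the following path, centered at $o$. Follow the unperturbed orbit to the starting phase of (17), make the turns with amplitudes $a_1,\dots,a_{l^2}$, and then keep $\tau=\tau^*$.

If a step $k\to k+1$ changes $\tau$, let $i$ be the first turn it overlaps. For large $l$ we have $k\le il^4$, and

$$|\tau_{k+1}-\tau_k|\le\frac{C|a_i|}T\le\frac{C\,\eta_{il^4}}{l^4\Sigma}\le\eta_k.$$

For large $l$, the path also stays in $Z(D_j)$, where $F_j$ vanishes. Its defect is $O(a_i^2+\mu)$ in turn $i$ and $O(\mu)$ on the unperturbed parts. Let $\bar k_{j+1}$ be the first index after the last turn. By (14),

$$\Delta_{\bar k_{j+1}}\le\tfrac18+o(1)+O\Big(\sqrt{l^2/T}+\sum_ia_i^2+l^2\mu\Big)=\tfrac18+o(1).$$

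At this index the path has $\varpi=(-1)^{j+1}$.

Choose $l$ so large that this error is below $1/4$ and the step sizes lie in $[\tau_-,\tau_+]$. We also require that the amplitudes, the Lipschitz constant of $F_{j+1}-F_j$, the radius $\mu$, and the change of every iterate up to $k_0$ be at most $2^{-j-3}$. Here iterates are measured in the norm belonging to $\tau^*$.

*The limit.* The maps $F_j$ converge locally uniformly to a Lipschitz monotone map $F$. Its zero set is the segment $\bigcap_jZ(D_j)$, and $\tau_k\to\tau^*$. For this limiting problem, each $w^{\bar k_j}$ with $j\ge1$ is within $1/2$ of a point $U\xi$ with $\varpi(\xi)=(-1)^j$.

By (12), $\xi^\top M(\tau^*)\xi\ge\varpi(\xi)^2$. Consecutive points $w^{\bar k_j}$ are therefore at distance at least $1$, and $\{w^k\}$ does not converge. ∎

Theorems 1 and 3 together give the equivalence stated in the abstract. Taking $\eta_k=\tau_-/(k+1)$ also shows that the conclusion of Theorem 2 cannot be strengthened to convergence of the iterates.

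### C. Sharpness of Theorem 2

**Theorem 4.** For every $\kappa>4$ there are a problem (11) with the unique solution $0$, a starting point, and step sizes in $[\tau_-,\tau_+]$ with

$$|\tau_{k+1}-\tau_k|=O(1/k),\qquad V_k\le\kappa\ln k+O(1),$$

for which $\{w^k\}$ is unbounded. The dimension depends on $\kappa$.

**Proof** We amplify a rotation in one plane while transferring part of it to the next, slower plane. A plane is used again only after its earlier forces have become negligible.

Put $\Omega=\sqrt{\tau_+/\tau_-}$. Choose $0<\varepsilon<1/11$ with $\kappa(1-5\varepsilon)>4$, an integer $i_0\ge1/\varepsilon$, and an even $n\ge i_0+2$.

*An amplifying turn.* Consider the system

$$(m+\theta^2)\dot u_0=-v_0,\qquad\frac m{m+\theta^2}\dot v_0=u_0,\qquad\dot u_1=-\frac{\theta\dot v_0}{m+\theta^2}.\tag{18}$$

Suppose that the other coordinates are constant. By (12), $M\dot\xi$ then cancels the force $(v_0,-u_0)$ in plane $0$. Its only other nonzero entry is $\theta\dot u_0$, in position $v_{-1}$.

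For constant $\tau$, the planar orbits are ellipses with axis ratio $\chi(\tau)=(m+\theta^2)/\sqrt m$. Start at $(u_0,v_0,u_1)=(1,0,0)$. Use $\tau_-$ in the first quadrant and $\tau_+$ in the other three. After one turn, $v_0=0$ and

$$u_0=\frac{\chi(\tau_-)}{\chi(\tau_+)},\qquad u_1=\theta\chi(\tau_-)\Big[\frac1{m(\tau_+)+\theta^2}-\frac1{m(\tau_-)+\theta^2}\Big]>0.$$

This value of $u_0$ is below $\Omega$, because $\tau\chi(\tau)^2$ is increasing. It tends to $\Omega$ as $\theta\to0$.

Fix a small $\theta$, smooth the switches, and adjust the final time. By continuous dependence, we obtain a smooth function $\tau(s)$ that equals $\tau_+$ near both ends, descends once to $\tau_-$, and rises once. It carries $(1,0,0)$ to $(\omega,0,\beta)$, where

$$\Omega^{1-\varepsilon}<\omega<\Omega,\qquad\beta>0.$$

Under the rule of Lemma 3, each such turn multiplies $\pi_k$ by at most $\Omega$ and adds at most $4\ln\Omega$ to $V_k$.

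*The operator.* For a large integer $P$, put

$$\Lambda=\Omega^{(1-\varepsilon)P},\qquad\sigma=\Omega^{2\varepsilon P},\qquad\Theta=\Lambda/\sigma^2\ge\sigma^3.$$

Use $\Psi$ with $\mu=1/\sigma$ and $\varsigma=\sigma^{2i_0+1}$, and define

$$F(\xi)=\sum_{j\ge0}\sigma^{2j}\Psi(\Lambda^{-j}\xi_j),$$

where term $j$ acts in plane $j$ modulo $n$. That term has Lipschitz constant at most $2\sigma\Theta^{-j}$. Hence $F$ is Lipschitz and monotone, and by (15) its only zero is $0$.

The run consists of stages $j=i_0,i_0+1,\dots$. In stage $j$ we divide all vectors by $\Lambda^j$, replace $F$ by $\Lambda^{-j}F(\Lambda^j\cdot)$, and number the planes relative to $j$. This rescaling commutes with the method. With $T=\Theta^j\ge(\Lambda\sigma)^2$, we then have

$$TF(\xi)=\sum_{i\ge-j}\sigma^{2i}\Psi(\Lambda^{-i}\xi_i).\tag{19}$$

Below, $c$ and $C$ are independent of $P$ and $j$. By (15), the terms with $i<-i_0$ have total norm at most $C/\sigma$, and those with $i\ge1$ have total norm at most $C\|\xi\|/\Theta$. Moreover, if $\xi^\top TF(\xi)\le C$, then (15) gives

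$$\|\xi_i\|\le C\sqrt{\sigma\Theta^i}+C\sigma^{-2i-2i_0-1}\le C/\sigma\qquad(-i_0\le i\le-1).\tag{20}$$

Let $G$ be the metric for $\tau_+$, and let $p_i(w)$ be the $u_i$-entry of $U^\top Gw$. We show that, for a suitable $C_0$, every stage can begin with

$$\tau_k=\tau_+,\qquad\|w^k\|_G\le C_0,\qquad p_0(w^k)\ge1.\tag{21}$$

The constants $c,C$ may depend on $C_0$, which will be fixed before $P$.

*Settling.* Assume (21), and consider $\lfloor c_1T\rfloor$ iterations with step size $\tau_+$. By (5) with $z=0$ and (13), the vectors $w^k$ and $\hat\xi^k$ have norm at most $C$, and

$$\sum_k\Big(\|d^k\|^2+(\hat\xi^k)^\top F(\hat\xi^k)\Big)\le C.$$

The terms of (19) acting in plane $0$ have $i\ge0$ or $i<-i_0$. By (13), $p_0$ therefore changes by at most $C/T$ per iteration. For a small constant $c_1$, it stays above $1/2$.

At some index $k_0$ in this period, the summand above is at most $C/T$. End the settling period there. Let $\xi^0$ be $\hat\xi^{k_0}$ with planes $-i_0,\dots,-1$ set to zero. By (12), (13) and (20), for large $P$,

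$$\|w^{k_0}-U\xi^0\|\le C/\sigma,\qquad\|\xi^0\|\le C,\qquad u_0^0\ge c.$$

*Amplification.* Starting at $\xi^0$, follow (18) with $\tau_+$ until $(u_0,v_0)=(r,0)$ with $r>0$. Then $c\le r\le C$. Next make $P'$ amplifying turns, where $P'$ is the least integer such that

$$\big(m(\tau_+)+\theta^2\big)\,\beta r\,\frac{\omega^{P'}-1}{\omega-1}\ge2\Lambda.\tag{22}$$

Then $P'\le P+C$ and $\omega^{P'}\le C\Lambda$. Afterwards keep $\tau_+$. Hold all other coordinates fixed, except for

$$\xi_{-1}(s)=-\Theta^{-1}L^{-1}\big(0,\ \theta\dot u_0(s)\big).$$

In turn $a$, counting the preliminary arc as turn $0$, the path and its first two derivatives are $O(\omega^a)$. Since $\varsigma\ge\Omega^{4P}$, the terms $i=0$ and $i=-1$ of (19) stay in the linear range of $\Psi$.

Term $-1$ thus equals $\Theta L\xi_{-1}$ and cancels the entry $\theta\dot u_0$ left by (18). Terms $-i_0,\dots,-2$ vanish. The defect consists only of $\mu\xi_0$, the contribution of $\dot\xi_{-1}$, and the terms with $i<-i_0$ or $i\ge1$. Its norm in turn $a$ is at most $C\omega^a/\sigma$.

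End the stage at the first index $k$ after the last turn. Lemma 3 gives

$$\Delta_k\le C\Omega^{P'}\Big(\frac1\sigma+\Lambda\sqrt{P/T}\Big)+C\sum_{a=0}^{P'}\frac{\Omega^{P'-a}\omega^a}\sigma\le CP\,\Omega^{-\varepsilon P}\Lambda.$$

This is $o(\Lambda)$ as $P\to\infty$, uniformly in $j$. By (22) and the minimality of $P'$,

$$p_1(w^k)\ge2\Lambda-o(\Lambda),\qquad\|w^k\|_G\le C_2\Lambda+o(\Lambda),$$

where $C_2$ depends only on the amplifying turn, and not on $C_0$.

Fix $C_0\ge C_2+1$ large enough that some starting point satisfies (21). Then take $P$ large. After division by $\Lambda$ and a shift of the plane numbers, (21) holds for the next stage.

*Counting.* In the original scale, stage $j$ begins at norm at least $c\Lambda^j$, so the sequence is unbounded.

Stage $j$ takes between $c\Theta^j$ and $CP\Theta^j$ iterations, and each of them changes $\tau$ by at most $C\Theta^{-j}$. With $P$ fixed, this gives $|\tau_{k+1}-\tau_k|=O(1/k)$.

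Finally, for large $P$, each stage adds at most

$$4(P+C)\ln\Omega\le\kappa(1-5\varepsilon)P\ln\Omega=\kappa\ln\Theta$$

to $V_k$. Since $k\ge c\Theta^{j-1}$ during each stage $j>i_0$, we conclude that $V_k\le\kappa\ln k+O(1)$. ∎

## V. Conclusion

We have determined two limits on varying the dual step size of the method of [1] within a compact interval of positive numbers. Among nonincreasing bounds on successive changes, convergence on all solvable finite-dimensional problems holds exactly when the sums of the bounds over $[k,k^2)$ stay bounded. For bounded solution sets and vanishing changes, an accumulated variation of $4\ln k+O(1)$ in $\ln\tau$ still guarantees approach to the solution set, and no larger constant does.

The dimension in Theorem 4 grows as its constant approaches $4$. We have not determined the best constant in a fixed dimension, or under the pointwise restriction $|\ln(\tau_{k+1}/\tau_k)|\le\kappa/k$.
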